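\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\doc}{\noindent{\it Proof.}\ }
\newcommand{\bo}{\hfill$\Box$\medskip}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\medskip{\bf #1}}
\begin{document}

\centerline{\Large Infinite-horizon control problems: from stability}
\centerline{\Large of the adjoint variable to its convergence to zero}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Consider a free-endpoint control problem on the half-line whose payoff converges uniformly in the control. Stability of the adjoint variable $\psi$, with respect to the state and the multipliers, is known to give a multiplier that vanishes along a sequence of times. We show that every optimal pair has a multiplier with $\psi(t)\to0$, provided that the reachable sets have interior points at all positive times, or that the data are smooth and the linearization is controllable. Stability may be assumed with the control frozen (for Lipschitz data) or among extremals (for smooth data with a convexity condition). For smooth data we also obtain $\psi(t)\to0$ from uniform stability of the linear adjoint equation alone. This requires the gradient of the integrand to be summable along the optimal pair, the state derivatives to be uniformly Lipschitz near it, and the tail of the payoff to be $o(1/t)$. Examples show that neither the first proviso nor uniform convergence can be omitted, and that $o(1/t)$ cannot be replaced by $O(1/t)$.
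\end{abstract}

\head{Definitions and notation.}
Write $\T=[0,\infty)$ and $\X=\mathbb R^m$. Adjoint vectors are rows, and norms are Euclidean or operator norms. Convergence of functions on $\T$ is locally uniform. Let $\Omega$ be the set of continuous functions $\omega:\T\to\T$ that tend to zero at infinity. The symbol $\partial$ denotes Clarke's generalized gradient.

A vector $\nu$ is a proximal normal to a set $C$ at $a\in C$ if $\nu(a'-a)\le M\|a'-a\|^2$ for some $M$ and all $a'\in C$ near $a$. The cone $N_C(a)$ consists of the limits of proximal normals taken at points of $C$ that tend to $a$.

\head{Control system.}
For a compact set $P\subset\mathbb R^p$, consider
\begin{equation}\label{sys}
\dot x=f(t,x,u),\qquad x(0)=0,\qquad u\in P,
\end{equation}
together with a scalar function $g(t,x,u)$. Put $F=(f,g)$.

Condition {\bf I}: $F$ is measurable in $t$ and continuous in $(x,u)$. For every bounded $B\subset\X$, a locally summable function of $t$ bounds both the norm and the Lipschitz constant of $F(t,\cdot,u)$ on $B$, for all $u\in P$. Also $\|f(t,x,u)\|\le L(t)(1+\|x\|)$ with $L$ locally summable.

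Condition {\bf I} is assumed throughout. The data are {\it smooth} if, in addition, $F_x$ exists and is continuous in $(x,u)$. Controls are measurable functions with values in $P$. Let $x_u$ be the solution of (\ref{sys}), and let $R(t)$ be the closure of the set of all points $x_u(t)$. This set is compact. For a fixed control, the flow between two instants is a homeomorphism of $\X$.

\head{Control problem.}
The problem is
\begin{equation}\label{opt}
J(u)=\liminf_{\tau\to\infty}J_\tau(u)\to\max,\qquad
J_\tau(u)=\int_0^\tau g(t,x_u(t),u(t))\,dt .
\end{equation}
We fix an arbitrary optimal pair $(x^*,u^*)$ and assume that its value $J^*$ is finite.

Condition {\bf II}: there is $\omega\in\Omega$ such that $|J_\tau(u)-J_t(u)|\le\omega(t)$ for all controls $u$ and all $t\le\tau$.

For $q=(\psi,\lambda)$, where $\lambda\ge0$ is constant, the Hamilton--Pontryagin function is $qF=\psi f+\lambda g$. The relations of the maximum principle are
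\begin{gather}
\dot x(t)=f(t,x(t),u(t)),\label{sx}\\
-\dot\psi(t)\in\partial_x\big(q(t)F\big)(t,x(t),u(t)),\label{sp}\\
q(t)F(t,x(t),u(t))=\max_{v\in P}q(t)F(t,x(t),v),\label{mx}
\end{gather}
for almost all $t$. A {\it multiplier} of a pair $(x,u)$ is a solution $q$ of (\ref{sp}), (\ref{mx}) on $\T$ with $\|q(0)\|=1$.

We treat two systems in parallel, and attach a set of control values $Q(t)$ to each:
\begin{itemize}
\item $\Sigma_*$ is (\ref{sx}), (\ref{sp}) with $u=u^*$; here $Q(t)=\{u^*(t)\}$.
\item $\Sigma_P$ is (\ref{sx})--(\ref{mx}); here $Q(t)=P$.
\end{itemize}
The letter $\Sigma$ stands for either system. Its solutions $(x,u,q)$ are subject to no initial condition and no normalization. A {\it $Q$-process} is a solution of (\ref{sx}) with $u(t)\in Q(t)$. The system $\Sigma_P$ is used only under the next condition.

Condition {\bf III}: the data are smooth, and for all $(t,x)$ the set
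$$\{(f(t,x,u),z,F_x(t,x,u))\mid u\in P,\ z\le g(t,x,u)\}$$
is convex.

For example, smooth data satisfy {\bf III} if $P$ is convex and $F$ is affine in $u$. One may also add to $g$ a function of $(t,u)$ that is concave in $u$.

\head{Finite horizons and passage to the limit.}
We use two published results.

{\it The maximum principle} \cite[Theorem 6.2.1]{vinter}. Let $\Gamma(t,a,u)$ be Lebesgue--Borel measurable in $(t,u)$, and Lipschitz in $a$ on bounded sets with a summable constant independent of $u$. Let $U(\cdot)$ have a Lebesgue--Borel measurable graph, let $l$ be locally Lipschitz, and let $C$ be locally closed. Suppose that a process minimizes $l(a(t_0),a(t_1))$ subject to
$$\dot a=\Gamma(t,a,u),\qquad u\in U(t),\qquad (a(t_0),a(t_1))\in C$$
among the processes with uniformly close trajectories. Then there are $\kappa\ge0$ and an absolutely continuous $q$, not both zero, such that $-\dot q\in\partial_a(q\Gamma)$ and the control maximizes $q\Gamma$ over $U(t)$ almost everywhere, and
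$$(q(t_0),-q(t_1))\in\kappa\,\partial l+N_C .$$

We apply it to the state $a=(x,w)$ with $\dot w=g$, so that $q=(\psi,\lambda)$. By Gronwall's inequality, if $q$ vanishes at one instant, then it vanishes identically.

{\it Ekeland's principle} \cite{ekeland}. Let $I$ be continuous on a complete metric space, and let $I(u^*)\ge\sup I-\eps^2$ with $\eps>0$. Then some $u'$ with $d(u',u^*)\le\eps$ and $I(u')\ge I(u^*)$ maximizes $I-\eps d(\cdot,u')$.

The controls on $[0,T]$ form a complete space for the metric
$$d_T(u,v)=\mathrm{meas}\{t\le T\mid u(t)\ne v(t)\}.$$
A penalty $\eps d_T(u,u')$ enters the maximum principle through one more state variable, whose derivative is the indicator of $\{t\le T,\ u\ne u'(t)\}$. Its adjoint component is the constant $-\kappa\eps$. So the penalty does not change the adjoint inclusion, and it causes an error of at most $\kappa\eps$ in the maximum condition on $[0,T]$.

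\begin{prop}\label{closed}
{\rm 1)} On a bounded interval, every sequence of $Q$-processes with bounded initial states has a subsequence whose trajectories converge uniformly to that of a $Q$-process. On each subinterval, the integral of $g$ along this process is at least the upper limit of the integrals along the subsequence. If the processes belong to solutions of $\Sigma$ with bounded initial values of $q_k$, we may also require that $q_k\to q$ uniformly and that the limit solve $\Sigma$.

{\rm 2)} Let $F_k$ satisfy {\bf I} with the same bounds as $F$. Suppose that on each bounded set the norm and the Lipschitz constant of $(F_k-F)(t,\cdot,u)$ are bounded, uniformly in $u$, by functions tending to zero in $L^1[0,T]$. Let $d_T(u_k,u^*)\to0$, and let $x_k$ be the trajectory generated from $0$ by $F_k$ and $u_k$. Suppose that $\|q_k(0)\|=1$, $\eps_k\to0$, and almost everywhere on $[0,T]$
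\begin{equation}\label{almost}
\begin{gathered}
-\dot\psi_k\in\partial_x(q_kF_k)(t,x_k,u_k),\\
q_kF_k(t,x_k,u_k)\ge\max_{v\in P}q_kF_k(t,x_k,v)-\eps_k .
\end{gathered}
\end{equation}
Then $x_k\to x^*$, and a subsequence of $q_k$ converges uniformly to a solution of (\ref{sp}), (\ref{mx}) on $[0,T]$ along $(x^*,u^*)$.
\end{prop}

\doc
In both parts, Gronwall's inequality bounds $x_k$ and $q_k$, so their derivatives have a summable majorant. Along a subsequence the functions converge uniformly and the derivatives converge weakly in $L^1$.

In 2), Gronwall's inequality also gives $x_k\to x^*$. Pass to a further subsequence such that, for almost every $t$, the bounds on $F_k-F$ tend to zero and $u_k(t)=u^*(t)$ for large $k$. Then (\ref{mx}) follows pointwise. The map $(x,q)\mapsto\partial_x(qF)(t,x,u^*(t))$ is upper semicontinuous with convex compact values, so Mazur's lemma gives (\ref{sp}). The same argument proves 1) for $\Sigma_*$.

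For $\Sigma_P$, we may assume that $(f,g,F_x)(t,x_k,u_k)$ converges weakly in $L^1$ to some $(\bar f,\bar g,\bar F_x)$. Replacing $x_k$ by its limit $x$ changes these functions by $o(1)$ in $L^1$. Hence the weak limit lies, almost everywhere, in the closed convex set of condition {\bf III}. Filippov's lemma gives a control $u$ along which $f=\bar f$, $g\ge\bar g$ and $F_x=\bar F_x$. In the limit we have $\dot x=\bar f$, $\dot\psi=-q\bar F_x$ and $\psi\bar f+\lambda\bar g=\max_PqF$. Since $\lambda\ge0$, relations (\ref{sx})--(\ref{mx}) follow. \bo

A diagonal argument extends part 1) to half-lines and to expanding intervals.

\head{Transversality conditions.}
Our aim is the condition
\begin{equation}\label{trans}
\lim_{t\to\infty}\psi(t)=0 .
\end{equation}
Khlopin \cite[Propositions 2, 3]{k10} deduced from stability of $\psi$ that, for each sequence $\tau_k\to\infty$, some multiplier satisfies
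\begin{equation}\label{part}
\liminf_{k\to\infty}\|\psi(\tau_k)\|=0 .
\end{equation}
That multiplier depends on the sequence. If stability is assumed only among extremals, so does the optimal pair. To reach (\ref{trans}), he assumes that the adjoint variables already have limits at infinity, locally uniformly.

Call a solution $(x,u,q)$ of $\Sigma$ on $\T$ {\it stable} if for every $\eps>0$ there are arbitrarily large $t$, and numbers $\delta=\delta(\eps,t)>0$, with the following property. For every $\tau\ge t$ and every solution $(x',u',q')$ of $\Sigma$ on $[t,\tau]$,
\begin{equation}\label{stab}
\|x'(t)-x(t)\|+\|q'(t)-q(t)\|<\delta\quad\Longrightarrow\quad\|\psi'(\tau)-\psi(\tau)\|<\eps .
\end{equation}

Condition {\bf IV}: every multiplier of every optimal pair gives a stable solution of $\Sigma_P$.

Condition {\bf V}: every multiplier of $(x^*,u^*)$ has a neighbourhood such that all solutions $(x^*,u^*,q)$ of $\Sigma_*$ with $q$ in this neighbourhood are stable.

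For smooth data and the system $\Sigma_*$, our notion is ordinary Lyapunov stability of the component $\psi$, as in \cite[Definition 3]{k13}. Indeed, solutions then depend continuously on their data at any one instant. In the other cases it asks somewhat more than the wording of \cite{k10}, where the comparison solutions are defined on all of $\T$ and lie in a fixed neighbourhood, and $t$ need not be large. Condition {\bf III} is also stronger than its counterpart there, since it involves $F_x$.

We first show that, for (\ref{part}), stability need only be tested on trajectories that return very close to the optimal one. Let $\tau_k\to\infty$ and $r_k>0$.

Condition ${\bf V}_r$: condition {\bf V} holds with (\ref{stab}) required only when $\tau=\tau_k$, $k\ge1/\delta$ and $\|x'(\tau_k)-x^*(\tau_k)\|\le r_k$.

Clearly {\bf V} implies ${\bf V}_r$ for all such sequences. We take $\Sigma=\Sigma_P$ under {\bf III}, {\bf IV}, and $\Sigma=\Sigma_*$ under {\bf V} or ${\bf V}_r$.

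The following observation will be used twice. Call a sequence $e^n=(x^n,u^n,q^n)$ of solutions of $\Sigma$ on $\T$ {\it approximating} if
\begin{itemize}
\item $\|q^n(0)\|=1$ and the pair $(x^n,u^n)$ is optimal;
\item on $[0,n]$ this pair equals $(x^*,u^*)$ and (\ref{mx}) holds.
\end{itemize}
By Proposition \ref{closed}, part 2), a subsequence of $q^n$ converges to a multiplier $q$ of $(x^*,u^*)$. Under {\bf IV}, {\bf V} or ${\bf V}_r$, the limit $e=(x^*,u^*,q)$ and all late terms of this subsequence are stable in the corresponding sense. For $\Sigma_*$ this uses the fact that $(x^n,u^n)=(x^*,u^*)$ on all of $\T$.

\begin{prop}\label{ret}
Let {\bf I} and {\bf II} hold, and let $\tau_k\to\infty$. Assume either {\bf III} and {\bf IV}, or ${\bf V}_r$ for some $r_k$ with $\omega(\tau_k)/r_k\to0$. Then $(x^*,u^*)$ has a multiplier satisfying (\ref{part}).
\end{prop}

\doc
In the first case put $r_k=1$. Choose positive $\eps_k\to0$ with $\min(\eps_k^2,\eps_kr_k)\ge2\omega(\tau_k)$.

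Fix $n$, and let $\tau_k>n$. For a control $u$ on $[0,n]$, let $I_k(u)$ be the maximum of
$$J_{\tau_k}(\tilde u)-\eps_k\|x_{\tilde u}(\tau_k)-x^*(\tau_k)\|$$
over the continuations $\tilde u$ of $u$ with $\tilde u(t)\in Q(t)$ for $t>n$. The maximum is attained by Proposition \ref{closed}, and $I_k$ is $d_n$-continuous by Gronwall's inequality. By {\bf II} and optimality, $J_{\tau_k}(\tilde u)\le J_{\tau_k}(u^*)+2\omega(\tau_k)$. Also $I_k(u^*)\ge J_{\tau_k}(u^*)$.

Ekeland's principle therefore gives $u_k$, with $d_n(u_k,u^*)\le\eps_k$ and $I_k(u_k)\ge I_k(u^*)$, that maximizes $I_k-\eps_kd_n(\cdot,u_k)$. Continue $u_k$ by a maximizing continuation, and let $x_k$ be its trajectory. The inequalities above give
\begin{equation}\label{back}
\|x_k(\tau_k)-x^*(\tau_k)\|\le r_k,\qquad J_{\tau_k}(u_k)\ge J_{\tau_k}(u^*).
\end{equation}

Apply the maximum principle to this penalized free-endpoint problem on $[0,\tau_k]$. It gives $\lambda_k=\kappa>0$, and we normalize by $\|q_k(0)\|=1$. Then (\ref{almost}) holds on $[0,n]$ with $F_k=F$, the triple $(x_k,u_k,q_k)$ solves $\Sigma$ on $[n,\tau_k]$, and $\|\psi_k(\tau_k)\|\le\eps_k$.

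By Proposition \ref{closed}, along a subsequence $(x_k,q_k)$ converges to $(x^n,q^n)$, where $e^n=(x^n,u^n,q^n)$ solves $\Sigma$ on $\T$. By (\ref{back}) and {\bf II}, $J_t(u^n)\ge J^*-\omega(t)$ for $t\ge n$, so $u^n$ is optimal. Thus $e^n$ is an approximating sequence. Pass to a subsequence of stable terms with a stable limit $e$.

Apply (\ref{stab}) to $e^n$ at an instant $t\ge n$, comparing it with the solutions $(x_k,u_k,q_k)$. Under ${\bf V}_r$ this is allowed by (\ref{back}). We obtain $\liminf_k\|\psi^n(\tau_k)\|=0$. Now, given $\eps>0$, apply (\ref{stab}) to $e$, comparing it with one $e^n$ for large $n$. This gives $\liminf_k\|\psi(\tau_k)\|\le\eps$. \bo

\head{Stability in the first approximation.}
Since $r_k$ may be very small, condition ${\bf V}_r$ can be verified from the linearization. For smooth data put
$$A(t)=f_x(t,x^*(t),u^*(t)),\qquad \gamma(t)=g_x(t,x^*(t),u^*(t)),$$
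$$\mu(t,r)=\max_{\|x-x^*(t)\|\le r}\|F_x(t,x,u^*(t))-F_x(t,x^*(t),u^*(t))\| .$$
Let $\Phi$ be the fundamental matrix of $\dot y=Ay$ that equals the identity at $0$.

Condition {\bf VI}: the data are smooth, $\gamma$ is summable on $\T$, and $\dot\psi=-\psi A$ is uniformly stable, that is, $\|\Phi(s)\Phi^{-1}(t)\|\le K$ for all $s\le t$.

\begin{prop}\label{lin}
Let {\bf I}, {\bf II} and {\bf VI} hold. Suppose that for some $\tau_k\to\infty$ and $\rho_k>0$
\begin{equation}\label{scale}
\omega(\tau_k)/\rho_k\to0,\qquad \eta_k:=\int_0^{\tau_k}\mu(t,\rho_k)\,dt\to0 .
\end{equation}
Then $(x^*,u^*)$ has a multiplier satisfying (\ref{trans}). Assumption (\ref{scale}) holds, in particular, if $\liminf_{t\to\infty}t\,\omega(t)=0$ and there are $\ell,r_0>0$ with $\mu(t,r)\le\ell r$ for all $t$ and all $r\le r_0$.
\end{prop}

\doc
For every solution $q$ of (\ref{sp}) along $(x^*,u^*)$, variation of constants gives
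\begin{equation}\label{fw}
\|\psi(t)\|\le K\Big(\|\psi(s)\|+\lambda\int_s^\infty\|\gamma\|\Big),\qquad s\le t .
\end{equation}
So $q$ is bounded, and (\ref{part}) implies (\ref{trans}). By Proposition \ref{ret}, it remains to verify ${\bf V}_r$ with $r_k=\rho_k/(2K)$.

Let $k$ be so large that $K\eta_k<1/2$. Let $(x',u^*,q')$ solve $\Sigma_*$ on $[t,\tau_k]$, put $y=x'-x^*$, and suppose that $\|y(\tau_k)\|\le r_k$. If $\|y\|\le\rho_k$ on an interval $[s,\tau_k]$, then $\|\dot y-Ay\|\le\mu(\cdot,\rho_k)\rho_k$ there. Hence
$$\|y(s)\|\le Kr_k+K\eta_k\rho_k<\rho_k .$$
By continuity, $\|y\|<\rho_k$ on all of $[t,\tau_k]$.

The difference $z=\psi'-\psi$ therefore satisfies
$$\dot z=-zA-(\lambda'-\lambda)\gamma-q'\Delta,\qquad\|\Delta\|\le\mu(\cdot,\rho_k).$$
If $\|q'(t)-q(t)\|<\delta$, then $M=\max_{[t,\tau_k]}\|z\|$ obeys
$$M\le K\delta\big(1+\|\gamma\|_{L^1}\big)+K\eta_k\big(\sup\|q\|+\delta+M\big).$$
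Thus $M<\eps$ when $\delta$ is small and $k\ge1/\delta$. This is ${\bf V}_r$.

For the last assertion, take $\tau_k\to\infty$ with $\tau_k\omega(\tau_k)\to0$. Put $\rho_k=\sigma_k/\tau_k$, where $\sigma_k>0$ tends to zero so slowly that $\tau_k\omega(\tau_k)/\sigma_k\to0$. \bo

\head{The full limit under stability.}
Without an estimate such as (\ref{fw}), a multiplier that is small along one sequence may be large along another. The main result says that one multiplier nevertheless serves all horizons, under any of the following three conditions.

Condition {\bf VIIa}: {\bf II} holds, and $R(t)$ has interior points for every $t>0$.

Condition {\bf VIIb}: {\bf II} holds, the data are smooth, and the linearization is controllable. By this we mean that no nonzero solution of $\dot\psi=-\psi A$ makes $\psi(t)f(t,x^*(t),\cdot)$ constant on $P$ for almost all $t$.

Condition {\bf VIIc}: there are an open neighbourhood $G$ of $0$ and $\omega\in\Omega$ such that $\int_t^\tau g\le\omega(t)$ for all $t\le\tau$, along every $Q$-process with $x(0)\in G$.

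The second half of {\bf VIIa} concerns only the dynamics near the initial point. For analytic autonomous systems it follows from the rank condition for strong accessibility \cite{sj}. Condition {\bf VIIc} does not require {\bf II}. It holds whenever $g$ is bounded above by a summable function of $t$.

\begin{prop}\label{main}
Let {\bf I} and one of {\bf VIIa}, {\bf VIIb}, {\bf VIIc} hold. Assume either {\bf V}, or {\bf III} and {\bf IV}. Then $(x^*,u^*)$ has a multiplier satisfying (\ref{trans}).
\end{prop}

\doc
{\it Step 1. The sets from which the value $J^*$ can be reached.}
Under {\bf VIIa} or {\bf VIIb}, put $D(t)=\mathrm{int}\,R(t)$. Under {\bf VIIc}, let $D(t)$ be the set of states at time $t$ of the $Q$-processes with $x(0)\in G$. Flows are homeomorphisms, so $D(t)$ is open, and a $Q$-process that starts in $D(s)$ stays in $D(t)$ for $t\ge s$. In the first two cases this is true for every control. Along every such $Q$-process,
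\begin{equation}\label{tail}
\int_t^\tau g\le\omega(t),\qquad s\le t\le\tau .
\end{equation}
In the first two cases this holds because the bound in {\bf II} extends by continuity to all processes that start in $R(t)$.

Let $W_\tau(s,y)$ be the maximum of $\int_s^\tau g$ over the $Q$-processes with $x(s)=y$. It is locally Lipschitz in $y$. By (\ref{tail}),
\begin{equation}\label{mono}
W_\tau(s,y)\le W_t(s,y)+\omega(t),\qquad y\in D(s),\quad s\le t\le\tau .
\end{equation}
Hence on $D(s)$ there exists
$$W(s,y)=\lim_{\tau\to\infty}W_\tau(s,y)=\inf_{t\ge s}\big(W_t(s,y)+\omega(t)\big)\in[-\infty,\omega(s)],$$
and it is upper semicontinuous in $y$. Likewise, $\int_s^\infty g$ exists in $[-\infty,\omega(s)]$ along every $Q$-process from $(s,y)$, and it is at most $W(s,y)$.

Equality is attained. Indeed, use Proposition \ref{closed} to take a limit of maximizers for $W_\tau(s,y)$ as $\tau\to\infty$. By (\ref{tail}), this limit satisfies $\int_s^tg\ge W(s,y)-\omega(t)$ for all $t$.

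In the space of extended states $a=(y,w)$, put
$$E(s)=\{(y,w)\mid y\in D(s),\ w+W(s,y)\ge J^*\}.$$
Define $E_\tau(s)$ in the same way, with $W_\tau$ in place of $W$. Both sets are relatively closed in $D(s)\times\mathbb R$. For $a\in D(s)\times\mathbb R$ and $t>s$, attainment and concatenation give two equivalences:
\begin{itemize}
\item $a\in E(s)$ if and only if some $Q$-process carries $a$ into $E(t)$ at time $t$;
\item $a\in E_\tau(s)$ if and only if some $Q$-process carries $a$ into $\{w\ge J^*\}$ at time $\tau$.
\end{itemize}

Call $(a,q)$ a {\it proximal pair} at time $s$ if $-q$ is a proximal normal to $E(s)$ at $a$. Then $\lambda\ge0$, since increasing $w$ preserves $E(s)$. Moreover, for some $M$ and some closed ball $B\subset D(s)\times\mathbb R$ centred at $a$, the point $a$ is the only minimizer of
$$\varphi(a')=q(a'-a)+M\|a'-a\|^2$$
on $E(s)\cap B$.

Let $Z(s)$ be the closure of the set of triples $(y,w',q)$ such that $((y,w),q)$ is a proximal pair for some $w\le w'$. This set is preserved when $w$ is increased or $q$ is multiplied by a positive number. It contains $(a,q)$ whenever $a\in E(s)$ and $-q\in N_{E(s)}(a)$. Since $W(s,\cdot)\le\omega(s)$,
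\begin{equation}\label{level}
w\ge J^*-\omega(s)\quad\text{on }Z(s).
\end{equation}

{\it Step 2. Let $(y,w,q)\in Z(s)$ and $\delta>0$. For every sufficiently large $\tau$ there is a solution $(x',u',q')$ of $\Sigma$ on $[s,\tau]$ with $\psi'(\tau)=0$ and $\|x'(s)-y\|+\|q'(s)-q\|<\delta$.}

It suffices to treat a proximal pair $(a,q)$, where $a=(y,w)$. The number $W(s,y)$ is then finite. The points $(y,w+|W_\tau(s,y)-W(s,y)|)$ lie in $E_\tau(s)$ and tend to $a$. So for large $\tau$ the function $\varphi$ has a minimizer $a_\tau$ on the compact set $E_\tau(s)\cap B$, and $\limsup\varphi(a_\tau)\le0$.

By (\ref{mono}), every limit point $(y',w')$ of $a_\tau$ satisfies $w'+W_t(s,y')+\omega(t)\ge J^*$ for all $t$. It therefore lies in $E(s)\cap B$, and so equals $a$. Thus $a_\tau\to a$ as $\tau\to\infty$, with no passage to a subsequence.

For large $\tau$, the point $a_\tau$ is interior to $B$. A $Q$-process that carries it into $\{w\ge J^*\}$ then locally minimizes $\varphi(a(s))$ subject to $w(\tau)\ge J^*$. The maximum principle gives a solution of $\Sigma$ with $\psi'(\tau)=0$ and $q'(s)=\kappa\nabla\varphi(a_\tau)$. If $\kappa=0$, then $q'\equiv0$, which is excluded. So we may take $\kappa=1$, and then $q'(s)\to\nabla\varphi(a)=q$.

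{\it Step 3. From each point of $Z(s)$ there starts a solution of $\Sigma$ on $[s,\infty)$, extended by $\dot w=g$, such that $(x(t),w(t),q(t))\in Z(t)$ for all $t\ge s$.}

Fix $t>s$ and a proximal pair $(a,q)$ at time $s$. A $Q$-process that carries $a$ into $E(t)$ locally minimizes $\varphi(a(s))$ subject to $a(t)\in E(t)$. As in Step 2, the maximum principle holds with $\kappa=1$. It gives $q(s)=q$ and $-q(t)\in N_{E(t)}(a(t))$. So a solution of $\Sigma$ joins $(a,q)$ to $Z(t)$.

The set $Z(t)$ is closed and is preserved when $w$ is increased. By Proposition \ref{closed}, every point of $Z(s)$ is therefore joined to $Z(t)$ by a solution of $\Sigma$.

Now consider the arcs $(x,w,q)$ of all solutions on $[s,\infty)$ that start at the given point. Their closure is compact by the Arzel\`a--Ascoli theorem. Each requirement $(x(t),w(t),q(t))\in Z(t)$ defines a closed subset of this closure. Any finitely many of these subsets intersect: concatenate solutions along an unbounded increasing sequence that contains the instants in question. Hence some arc in the closure meets all the requirements. By Proposition \ref{closed}, there is a solution of $\Sigma$ from the given point with the same $x$ and $q$ and with no smaller $w$. It meets the requirements too.

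{\it Step 4. For every large $T$ there is a solution $q$ of (\ref{sp}), (\ref{mx}) on $[0,T]$ along $(x^*,u^*)$ with $\|q(0)\|=1$ and}
\begin{equation}\label{enter}
(x^*(T),J_T(u^*),q(T))\in Z(T).
\end{equation}

Under {\bf VIIc} we have $x^*(T)\in D(T)$. Since $W$ is attained,
\begin{equation}\label{dp}
J_T(u)+W(T,x_u(T))\le J^*,\quad\text{with equality for }u=u^*,
\end{equation}
whenever $x_u(T)\in D(T)$. So $u^*$, with $w(0)=0$, minimizes $w(0)$ subject to $u\in P$, $x(0)=0$ and $a(T)\in E(T)$. The maximum principle gives $\lambda=\kappa$, so $q\ne0$. It also gives $-q(T)\in N_{E(T)}(a(T))$, which proves (\ref{enter}).

Under {\bf VIIa} or {\bf VIIb}, the point $x^*(T)$ may lie on the boundary of $R(T)$, and nothing is assumed about the payoff outside $R(T)$. We therefore push the trajectories inside. We construct $\rho>0$ and maps $F_k$, as in part 2) of Proposition \ref{closed}, with the following property: for every control in
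$$\mathcal U=\{u\mid d_T(u,u^*)\le\rho\},$$
the trajectory of $F_k$ from $0$ lies in $D(T)$ at time $T$.

Under {\bf VIIa}, the points $x_v(1/k)$ are dense in $R(1/k)$. Hence some control $v_k$ has $x_{v_k}(1/k)\in D(1/k)$. Put $F_k(t,x,u)=F(t,x,v_k(t))$ for $t\le1/k$, and $F_k=F$ afterwards. For $1/k<T$ the property follows from the invariance of $D$, with any $\rho$.

Under {\bf VIIb}, consider the vectors
$$h(v)=\int_0^\infty\Phi^{-1}(t)\big[f(t,x^*(t),v(t))-f(t,x^*(t),u^*(t))\big]\,dt$$
for the controls $v$ that equal $u^*$ at all large times. These vectors span $\X$. Otherwise some row $\xi\ne0$ annihilates them all. Take $v$ constant on an arbitrary interval and equal to $u^*$ elsewhere, with the constant running through a countable dense subset of $P$. This shows that $\psi=\xi\Phi^{-1}$ violates {\bf VIIb}.

Choose a basis $h(v_1),\dots,h(v_m)$, and let $T$ be so large that every $v_i$ equals $u^*$ after $T$. Put
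$$F^\theta(t,x,u)=F(t,x,u)+\sum_{i=1}^m\theta_i\big[F(t,x,v_i(t))-F(t,x,u)\big],$$
and let $X(\theta,u)$ be the state at time $T$ generated from $0$ by $F^\theta$ and $u$. It is continuously differentiable in $\theta$. By the variational equation and dominated convergence, $X_\theta$ is continuous at $(0,u^*)$, where its columns are $\Phi(T)h(v_i)$. So for small $\rho$ the matrix $X_\theta$ is invertible whenever $\|\theta\|\le\rho$ and $u\in\mathcal U$.

If all $\theta_i>0$ and $\sum\theta_i<1$, then $F^\theta$ is a convex combination of values of $F$. The relaxation theorem \cite[Theorem 2.7.2]{vinter} says that its trajectories are uniform limits of trajectories of (\ref{sys}). Hence $X(\theta,u)\in R(T)$. These $\theta$ form an open set. For those with $\|\theta\|\le\rho$, the inverse function theorem therefore gives $X(\theta,u)\in\mathrm{int}\,R(T)$ for all $u\in\mathcal U$. Take $F_k=F^\theta$ with $\theta=(1/k,\dots,1/k)$ and $k$ large.

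We now treat both cases together. By {\bf II}, the functions $W_\tau(T,\cdot)$ converge uniformly on $R(T)$. So $W(T,\cdot)$ is defined and continuous on this compact set. Moreover, (\ref{dp}) holds for all $u$, because $J_T(u)+W_\tau(T,x_u(T))$ is at most $J^*+\omega(\tau)$, and is at least $J_\tau(u^*)$ when $u=u^*$.

Let $(x_k^u,w_k^u)$ be the extended trajectory of $F_k$ from $(0,0)$, and put
$$I_k(u)=w_k^u(T)+W(T,x_k^u(T)).$$
These functions are continuous on the complete space $\mathcal U$. By Gronwall's inequality they converge uniformly to the left side of (\ref{dp}). Hence $I_k(u^*)\ge\sup I_k-\eps_k^2$ for some positive $\eps_k\to0$. Ekeland's principle gives $u_k$, with $d_T(u_k,u^*)\le\eps_k$, that maximizes $I_k-\eps_kd_T(\cdot,u_k)$ on $\mathcal U$. Put $x_k=x_k^{u_k}$.

Since $x_k(T)\in D(T)$, the control $u_k$ with $w(0)=J^*-I_k(u_k)$ minimizes
$$w(0)+\eps_kd_T(u,u_k)\quad\text{subject to}\quad\dot a=F_k,\quad x(0)=0,\quad a(T)\in E(T)$$
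over $u\in\mathcal U$. For large $k$ this is a local minimum in the sense required by the maximum principle, because $d_T(u,u_k)$ is the terminal value of the added state variable.

Again $\lambda_k=\kappa$, so $q_k\ne0$, and we normalize by $\|q_k(0)\|=1$. We obtain (\ref{almost}) and
$$\big(x_k(T),\,J^*-W(T,x_k(T)),\,q_k(T)\big)\in Z(T).$$
Pass to the limit by part 2) of Proposition \ref{closed}. The continuity of $W(T,\cdot)$, the equality in (\ref{dp}) and the closedness of $Z(T)$ give (\ref{enter}).

{\it Step 5. Conclusion.}
For each large integer $n$, take the solution from Step 4 with $T=n$ and continue it by Step 3. This gives a solution $e^n=(x^n,u^n,q^n)$ of $\Sigma$ on $\T$ with
$$(x^n(t),J_t(u^n),q^n(t))\in Z(t)\qquad\text{for all }t\ge n .$$
By (\ref{level}), $u^n$ is optimal. So the sequence is approximating, and we pass to a subsequence of stable terms with a stable limit $e=(x^*,u^*,q)$.

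Fix $n$ and $\eps>0$, and take $t\ge n$ and $\delta$ from the stability of $e^n$. For every large $\tau$, Step 2 provides a solution that is $\delta$-close to $e^n$ at time $t$ and has $\psi'(\tau)=0$. By (\ref{stab}), $\|\psi^n(\tau)\|<\eps$ for all large $\tau$. Thus each $\psi^n$ tends to zero at infinity.

Finally, given $\eps>0$, take $t$ and $\delta$ from the stability of $e$. Some $e^n$ is $\delta$-close to $e$ at time $t$. Hence $\limsup_{\tau\to\infty}\|\psi(\tau)\|\le\eps$, and (\ref{trans}) follows. \bo

\begin{cor}
Let the data be smooth, and let {\bf I}, {\bf II} and {\bf V} hold. Then $(x^*,u^*)$ has either a multiplier satisfying (\ref{trans}), or a multiplier with $\lambda=0$ for which, at almost every instant, every $v\in P$ attains the maximum in (\ref{mx}).
\end{cor}

\doc The second alternative says exactly that {\bf VIIb} fails. \bo

Steps 1--4 did not use stability, and they give a result of their own.

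\begin{cor}\label{fam}
Let the data be smooth, and let {\bf I} and one of {\bf VIIa}, {\bf VIIb}, {\bf VIIc} hold, with $Q=\{u^*\}$. Then there are a multiplier $q$ of $(x^*,u^*)$ and solutions $(x_\tau,u^*,q_\tau)$ of $\Sigma_*$ with $\psi_\tau(\tau)=0$ such that $(x_\tau,q_\tau)\to(x^*,q)$ as $\tau\to\infty$ through all real values.
\end{cor}

\doc
Let $Y_\tau$ be the set of initial data $(x(0),q(0))$ of the solutions of $\Sigma_*$ with $\psi(\tau)=0$. The set $Y$ of points whose distance to $Y_\tau$ tends to zero is closed. For smooth data the flow of $\Sigma_*$ is a homeomorphism. So Steps 4 and 2 give $(0,q^n(0))\in Y$, where $q^n$ is the solution from Step 4 with $T=n$. Any limit point $q$ of the sequence $q^n$ is a multiplier with $(0,q(0))\in Y$. \bo

\head{Examples.}
All three examples are smooth and affine in $u$, with $P$ convex, so {\bf I} and {\bf III} hold. We use the following fact: if $g=S_t+S_xf$ for a smooth function $S(t,x)$, then $\psi+\lambda S_x$ solves the homogeneous adjoint equation. Put $b(z)=z^2/(1+z^2)$.

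{\it Example 1. In {\bf VIIa} and {\bf VIIb}, condition {\bf II} alone is not enough, even if $x^*(t)$ is a limit of interior points of $R(t)$ for all $t>1$.}

Let $m=2$ and $P=[-1,1]$. Let $\beta(z)=e^{-1/z}$ for $z>0$ and $\beta(z)=0$ otherwise, so that $\beta(z)\le z$ for $z\ge0$. Let $\chi$ be smooth, with $\chi(z)=0$ for $z\ge0$ and $\chi(z)=z$ for $z\le-1$. With $s=t-2$ and $S=(e^{-s}-e^{-2s})\chi(x_1)$, put
$$
\begin{array}{lll}
f=(u,0),& g=-u/2,& t<1,\\
f=(0,u\beta(x_1)),& g=0,& 1\le t<2,\\
f=(x_1-e^sx_2\cos s,\,0),& g=S_t+S_xf,& t\ge2 .
\end{array}
$$
Write $y=x(2)$. Admissible trajectories have $|y_1|\le1$ and $|y_2|\le\beta(y_1)$. For $t\ge2$ they satisfy $x_1(t)=e^s(y_1-y_2\sin s)$. If $y_1\ge0$, then $S=0$ along the trajectory. If $y_1<0$, then $y_2=0$ and $S=y_1+O(e^{-s})$, uniformly in $y_1$. So {\bf II} holds, $J=-|y_1|/2$, and the optimal pairs are those with $y=0$. For $t>1$, the origin is a limit of interior points of $R(t)$.

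With $c=\psi(2)$, every solution of (\ref{sx}), (\ref{sp}) satisfies, for $t\ge2$,
$$\psi(t)=(c_1e^{-s},\ c_2+c_1\sin s)-\lambda S_x(t,x(t)).$$
Since $S_x=O(e^{-s})$ uniformly in $x$, conditions {\bf IV} and {\bf V} hold. Along an optimal pair, $\psi=c$ on $[0,2]$, and (\ref{mx}) on $[0,1]$ forces $c_1=\lambda/2$. Condition (\ref{trans}) would give $c=0$, and hence $q=0$. So no multiplier of any optimal pair satisfies (\ref{trans}).

{\it Example 2. In Propositions \ref{ret} and \ref{main}, condition {\bf II} cannot be replaced by convergence of $J_\tau(u)$ for each $u$.}

Let $m=2$ and $P=[-1,1]^2$. For $t<1$ put $f=u$ and $g=u_1/2$. For $s=t-1\ge0$ put
$$f=(0,\ x_2+(1-s)b(x_1)),\qquad g=S_t+S_xf,\qquad S=-(1-e^{-s})\,b(x_2/\sqrt t).$$
With $y=x(1)$, we have $x_2(t)=e^sy_2+sb(y_1)$. Thus $J_\tau\to y_1/2-1<0$ if $y\ne0$, and $J_\tau\to0$ if $y=0$. So $u^*=0$ is optimal. All the sets $R(t)$, $t>0$, have interior points, and the linearization is controllable.

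With $c=\psi(1)$, we have for $t\ge1$
$$\psi(t)=(c_1-c_2se^{-s}b'(y_1),\ c_2e^{-s})-\lambda S_x(t,x(t)).$$
Here $S_x=O(t^{-1/2})$ uniformly in $x$, so {\bf IV} and {\bf V} hold. The maximum condition gives $c=(-\lambda/2,0)$. Hence $\lambda>0$ and $\psi(t)\to(-\lambda/2,0)\ne0$, so even (\ref{part}) fails.

{\it Example 3. In the last assertion of Proposition \ref{lin}, the assumption $\liminf t\,\omega(t)=0$ cannot be replaced by $\omega(t)=O(1/t)$.}

Let $m=1$ and $P=[0,1]$. Put $f=u$ and $g=u/5$ for $t<1$. Put $f=b(x)$ and $g=-b(x)/t^2$ for $t\ge1$. Condition {\bf II} holds with $\omega(t)=2/(1+t)$.

If $y=x(1)>0$, the trajectory reaches the level $1$ at time $1+1/y-y\le2/y$. After that $b(x)\ge1/2$, so $J\le y/5-y/4<0$. Hence $u^*=0$ is optimal. Along this pair $\Phi\equiv1$, $\gamma\equiv0$ and $\mu(t,r)\le\ell r$ for a constant $\ell$. Every multiplier is constant and satisfies $\psi\le-\lambda/5$, so $\psi\ne0$. This example also shows that stability with respect to the state cannot be dropped from Proposition \ref{main}.

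\head{Comparison with earlier results.}
Seierstad \cite{seier} obtained multipliers as limits of adjoint variables that vanish at distant horizons. After \cite{k10}, Khlopin extended (\ref{part}) to uniformly overtaking optimality. He did so for Lipschitz data under stability with respect to the control \cite[Proposition 2]{k11}, and for smooth data under Lyapunov stability \cite[Corollary 4]{k13}. That criterion is more general than optimality under {\bf II}, and it is noted in \cite{k11} that (\ref{trans}) may fail for it.

The closest result to Proposition \ref{main} is \cite[Theorem 4.6]{k19}. It assumes that the data are differentiable near the optimal pair and that the payoffs with the control frozen converge, in the epigraphical sense, on a whole neighbourhood of the initial state. It then gives one multiplier that is limiting for every sequence of horizons. For smooth data and $\Sigma_*$, it essentially contains Corollary \ref{fam} under {\bf VIIc}. It also covers the case in which $x^*$ enters the interior of the reachable set. In these cases (\ref{trans}) follows at once from {\bf V}, and we claim no novelty for them.

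Proposition \ref{main} goes further in three respects. It allows Lipschitz data under {\bf V}. It allows stability among extremals, and still applies to every optimal pair. Finally, {\bf VIIa} and {\bf VIIb} require convergence only along admissible trajectories, so $x^*$ may run along the boundary of the reachable set while the payoffs diverge just outside it.

Smirnov \cite{smirnov} used the linearized system to derive a transversality condition in terms of Lyapunov exponents. The Cauchy-type formulas surveyed by Aseev and Veliov \cite{av} rest on growth conditions under which the discount dominates the effect of perturbations. Proposition \ref{lin} puts no upper bound on $\Phi$ and allows tails that decay like a power. It relies on the return estimate (\ref{back}), which the approximation theorems in \cite{k13,k15,k19} do not include.

Several ingredients of the proofs are borrowed. The comparison with a sequence of stable solutions follows \cite{k10}, and Ekeland's principle is applied to truncated problems in \cite{k15}. Step 2 is the standard approximation of normals to a limit of sets \cite[Chapter 6]{rw}; its subdifferential form was brought to this problem in \cite{k17,k19}. For $Q=\{u^*\}$, the function $W$ is Aseev's conditional cost \cite{aseev}. For $Q=P$, Steps 3 and 4 are sensitivity relations of the kind studied by Cannarsa and Frankowska \cite{cf}. One-sided bounds on the tail, as in {\bf VIIc}, come from Dmitruk and Kuz'kina \cite{dk}. Statements in Khlopin's papers are cited with the numbering of the arXiv versions.

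\end{document}
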